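# Complexity of estimating the number of concepts and hypotheses in concept lattices

Claude

*Autonomous unpublished manuscript*

## Abstract

Polynomial-time estimation of the number of concepts of a formal context with $m$ attributes is studied. The estimate $2^{m/2}$, which ignores the data, is correct within a ratio of $2^{m/2}$. It is shown that, unless P = NP, no ratio $2^{(1/2-\varepsilon)m}$ is attainable for the number of concepts, of hypotheses, or of minimal hypotheses. For concepts the second term of the exponent is also determined, under the assumption that NP is not contained in subexponential time: the best ratio is then $2^{m/2-m^{1/2+o(1)}}$. Under the same assumption, the line $\alpha+\beta=1$ separates the tractable and intractable cases of distinguishing at least $2^{m-m^\alpha}$ concepts from at most $2^{m^\beta}$, in contexts with at most $2^{m^\alpha}$ objects. For hypotheses, even the ratio $2^{m/2-m^\varepsilon}$ is NP-hard to attain.

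*Keywords:* Concept lattices; Learning; Approximate counting; Algorithmic complexity

## 1. Introduction

In formal concept analysis (FCA) [9], a table with $m$ attributes may give rise to as few as one concept or as many as $2^m$. Before generating the concepts, or the hypotheses learned from positive and negative examples, one would like to know roughly how many there are. Kuznetsov [13,14] proved that counting concepts, hypotheses, and minimal hypotheses exactly is #P-complete. In this paper we strengthen these intractability results by finding how well the three numbers can be estimated in polynomial time.

The closest earlier result is due to Goldberg, Gysel, and Lapinskas [10]. They showed that counting maximal independent sets of a bipartite graph, which is the same problem as counting concepts, is equivalent to #SAT under approximation-preserving reductions. Hardness of the ratio $2^{n^{1-\varepsilon}}$, where $n$ is the total number of objects and attributes, can be derived from the inapproximability of bipartite induced matchings [4] and the bounds of [1]. Babin and Kuznetsov [3] proved that it is NP-complete to decide whether a list of minimal hypotheses can be extended. A recent conditional lower bound on the time needed for exact counting is found in [5]. To our knowledge, the best ratio was not known for any of the three problems, even up to the leading constant of its exponent.

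We prove that this constant is $1/2$ in all three cases unless P = NP. For concepts we prove the following, for every fixed $\varepsilon>0$.

1. It is NP-hard to distinguish contexts with at least $2^{(1-o(1))m}$ concepts from contexts with at most $2^{m^\varepsilon}$ concepts.
2. The ratio $2^{m/2-\sqrt m/9}$ is attainable in polynomial time.
3. The ratio $2^{m/2-m^{1/2+\varepsilon}}$ is not attainable in polynomial time unless NP $\subseteq$ SUBEXP.

Here SUBEXP is the class of problems solvable in time $2^{O(n^\delta)}$ for every $\delta>0$. The assumption NP $\not\subseteq$ SUBEXP follows from the Satisfiability Hypothesis, which is not affected by the recent refutation of the Exponential Time Hypothesis (see [16]). In the contexts used for the third statement, the number of objects may be superpolynomial in $m$. Running time is always measured against the size of the whole table.

Section 2 contains the definitions. In Section 3 we interpret concepts as unions of sets and introduce the construction shared by our two main reductions. Section 4 treats the number of concepts, and Section 5 the numbers of hypotheses and minimal hypotheses.

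## 2. Main definitions: concepts, hypotheses, and estimates

We follow the terminology of [9,14]. Logarithms are binary, and $[k]=\{1,\dots,k\}$. The *density* of a subset $B$ of a finite set $\Omega$ is $|B|/|\Omega|$. Constants occurring in exponents are taken to be rational.

**Definition 1.** A *context* $K=(G,M,I)$ consists of finite sets $G$ of objects and $M$ of attributes and a relation $I\subseteq G\times M$. For $A\subseteq G$, let $A'$ be the set of attributes shared by all objects of $A$. For $B\subseteq M$, let $B'$ be the set of objects having all attributes of $B$. A *concept* is a pair $(A,B)$ with $A'=B$ and $B'=A$, and $B$ is its *intent*. We write $m=|M|$ and denote the number of concepts by $N(K)$.

**Definition 2.** A *learning context* is given by two contexts $K_+$ and $K_-$ on the same attribute set $M$. Their objects are the *positive* and the *negative examples*. A *hypothesis* is an intent of $K_+$ that is not contained in the attribute set of any negative example. It is *minimal* if none of its proper subsets is a hypothesis.

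An algorithm estimates a number $N$ with *ratio* $\rho(m)$ if its output lies between $N/\rho(m)$ and $N\rho(m)$ whenever $m$ is sufficiently large. The numbers of concepts, hypotheses, and minimal hypotheses are at most $2^m$. The last two vanish exactly when some negative example has all attributes. So the ratio $2^{m/2}$ is trivial.

An estimate with $\rho(m)^2<2^{m-a-b}$ distinguishes $N\ge 2^{m-a}$ from $N\le 2^b$. All our lower bounds on ratios are obtained in this way.

## 3. Set-theoretic interpretation of concepts and hypotheses

Call $M\setminus\{g\}'$ the *defect* of the object $g$. The intents are the complements of the unions of defects, the empty union included. Thus $N(K)$ is the number of such unions. In a learning context, call a union of positive defects *admissible* if it contains no negative defect. Hypotheses are the complements of admissible unions, and minimal hypotheses are the complements of maximal admissible unions.

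A set $S\subseteq M$ is *contranominal* if for each $u\in S$ some defect meets $S$ exactly in $\{u\}$. Let $b(K)$ be the largest size of such a set. The following bounds are known (see [1]).

**Proposition 1.** $2^{b(K)}\le N(K)\le (m+1)^{b(K)}$.

**Proof.** Every subset of a contranominal set $S$ is the intersection of $S$ with a union of defects. This gives the lower bound.

For an intent $B$, choose an inclusion-minimal $S\subseteq B$ with $S'=B'$. By minimality, for each $u\in S$ some object has all attributes of $S\setminus\{u\}$ and lacks $u$. Hence $|S|\le b(K)$. Since $B=S''$, the upper bound follows. □

We shall construct contexts from the following auxiliary structure.

**Definition 3.** A *marking system* consists of a finite set $M$, a finite set $Z$ of *marks*, and, for each $v\in M$, a set $Q(v)\subseteq Z$ of *forbidden marks* and a family of subsets of $Z$ called the *options* of $v$. For $T\subseteq Z$ put
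$$S(T)=\{v\in M\mid \text{some option of } v \text{ is contained in } T,\ \text{and } Q(v)\cap T=\emptyset\}.$$
The *value* of the system is $\mathrm{val}=\max_T|S(T)|$. The *associated context* has attribute set $M$. It has an object $(v,\lambda)$ for each $v\in M$ and each option $\lambda$ of $v$, and the defect of this object is
$$\{v\}\cup\{u\in M\mid Q(u)\cap\lambda\ne\emptyset\}.$$

**Lemma 2.** *The context $K$ associated with a marking system satisfies*
$$\mathrm{val}\le\log N(K)\le(\mathrm{val}+|Z|)\log(m+1).$$

**Proof.** By Proposition 1 it suffices to show that $\mathrm{val}\le b(K)\le \mathrm{val}+|Z|$. If $v\in S(T)$ and $\lambda\subseteq T$ is an option of $v$, then the defect of $(v,\lambda)$ meets $S(T)$ exactly in $\{v\}$. So $S(T)$ is contranominal.

Conversely, let $S$ be contranominal. For each $u\in S$ choose an object $(v_u,\lambda_u)$ whose defect meets $S$ in $\{u\}$. Then $\lambda_u$ is disjoint from $Q(u_1)$ for every $u_1\in S\setminus\{u\}$.

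If $\lambda_u$ meets $Q(u)$, a mark in this intersection is forbidden for $u$ and for no other element of $S$. There are therefore at most $|Z|$ such elements $u$. Every other $u\in S$ satisfies $v_u=u$. All these remaining elements belong to $S(T)$, where $T$ is the union of their options $\lambda_u$. □

## 4. Complexity results about concepts

For constants $\alpha,\beta\in(0,1)$, consider the following problem GAP$(\alpha,\beta)$.

*Instance:* A context $K$ with $|G|\le 2^{m^\alpha}$ such that $N(K)\ge 2^{m-m^\alpha}$ or $N(K)\le 2^{m^\beta}$.

*Question:* Is $N(K)\ge 2^{m-m^\alpha}$?

### 4.1. A polynomial-time estimate

**Proposition 3.** *The number of concepts of an arbitrary context can be estimated in polynomial time with ratio $2^{m/2-\sqrt m/9}$. If $\alpha+\beta<1$, then GAP$(\alpha,\beta)$ is solvable in polynomial time.*

**Proof.** We may assume that $m$ is large. Merge objects with equal defects, so that $N(K)\ge|G|$. For $r\ge1$, let $V$ be the union of all defects of size at most $r$.

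Suppose that $|V|\ge m/2$. For each $v\in V$ choose a defect of size at most $r$ containing $v$, and join $v$ to the other elements of that defect. The resulting graph on $V$ has average degree at most $2(r-1)$. By Turán's theorem it has an independent set of size at least $|V|/(2r)$. Such a set is contranominal, so
$$N(K)\ge 2^{m/(4r)}.\tag{1}$$

Suppose that $|V|<m/2$. Every union of defects is a subset of $V$ or contains a defect of size greater than $r$. Hence
$$N(K)\le 2^{m/2}+|G|\,2^{m-r}.\tag{2}$$

For the first claim take $r=\sqrt m$. If $|V|\ge m/2$ or $|G|\ge2^{\sqrt m/4}$, then $\log N(K)$ lies in $[\sqrt m/4,\,m]$. Otherwise, by (2), it lies in $[0,\,m-\sqrt m/4]$. Output $2^j$, where $j$ is an integer nearest to the midpoint of the relevant interval. The error in the logarithm is at most $m/2-\sqrt m/8+1/2\le m/2-\sqrt m/9$.

For the second claim take $r=2m^\alpha+2$. Then (1) gives $N(K)>2^{m^\beta}$, while (2) gives $N(K)<2^{m-m^\alpha}$. So the size of $V$ decides the question. □

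### 4.2. Optimality of the leading term

In the reductions below we assume that the input formula is sufficiently long, since short formulas can be decided directly. We use two published results.

**(F1)** *Constraint systems with small error* ([6]; see also [7, Theorem 1.5]). For each $\gamma\in(0,1)$ there are a constant $k$ and a polynomial-time algorithm with the following property. A Boolean formula of length $n$ is mapped to a list $\mathcal C$ of constraints on a set $X$ of variables, over an alphabet $\Sigma$ with $\log|\Sigma|=O((\log n)^\gamma)$. Each constraint involves at most $k$ variables. If the formula is satisfiable, so is $\mathcal C$. Otherwise every assignment satisfies at most a fraction $\sigma=2^{-(\log n)^\gamma}$ of $\mathcal C$.

**(F2)** *Dispersers of small degree* [20]. For each $\xi>0$ there is $c_\xi>0$ with the following property. For large $a$ and $s\le1/2$ with $\log(1/s)=o(a)$, one can construct in time $2^{O(a)}$ a bipartite graph with $2^a$ left vertices, at least $2^{c_\xi a}$ right vertices, and left degree $O(a/\log(1/s))$. In this graph the neighborhood of any set of at least $2^{\xi a}$ left vertices has density at least $s$.

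The next proof uses local views as in [8], their selection by a disperser as in [20], and random choice from lists as in [15]. We add hashed marks. They ensure that a single assignment forbids very few attributes, while long lists of values forbid almost all of them.

**Theorem 4.** *For every $\varepsilon\in(0,1)$ it is NP-hard to distinguish contexts with*
$$\log N(K)\ge m\bigl(1-2^{-(\log m)^{1-\varepsilon}}\bigr)$$
*from contexts with $\log N(K)\le m^\varepsilon$.*

**Proof.** Pad the formula so that its length $n$ is a power of two, and apply (F1) with some $\gamma>1-\varepsilon$. Let $q$ be the largest power of two with $q^{2k+1}\sigma\le1$. Then $\log q=\Theta((\log n)^\gamma)$. Let $\mathcal H$ be a family of functions $\Sigma\to[q]$, of polynomial size, whose values are uniform and pairwise independent. Truncated affine maps over a field of characteristic two form such a family. Put $\Omega=\mathcal C\times\mathcal H$.

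Apply (F2) with $\xi=\varepsilon/2$, $s=5/q$, and a left side $W$ of size $n^A$, where $A$ is a large integer constant. For large $A$ the right side has at least $|\Omega|$ vertices. Map it onto $\Omega$ so that the sizes of the fibers differ by at most one. Taking preimages then at most doubles density. Each $w\in W$ thus receives a set $\Gamma(w)\subseteq\Omega$ of size at most $D=O((\log n)^{1-\gamma})$, and
$$|\{w\in W\mid\Gamma(w)\subseteq B\}|<|W|^{\varepsilon/2}\quad\text{for every } B\subseteq\Omega \text{ of density at most } 2/q.\tag{3}$$

A *view* of $w$ is an assignment to the variables of the constraints occurring in $\Gamma(w)$ that satisfies these constraints. Each $w$ has at most $|\Sigma|^{kD}=n^{O(1)}$ views.

Define a marking system with $M=W\times[q]$ and $Z=X\times\mathcal H\times[q]$. Each view $f$ of $w$ gives the attribute $(w,i)$ the option
$$\{(x,h,h(f(x)))\mid x\in\operatorname{dom}f,\ h\in\mathcal H\}.$$
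The forbidden marks are
$$Q(w,i)=\{(x,h,i)\mid (C,h)\in\Gamma(w),\ x\text{ a variable of }C\}.$$
The associated context $K$ can be constructed in polynomial time.

Suppose that an assignment $\pi$ satisfies $\mathcal C$. Take $T=\{(x,h,h(\pi(x)))\mid x\in X,\ h\in\mathcal H\}$. Every attribute has an option contained in $T$. For each $w$, at most $kD$ indices $i$ have $Q(w,i)\cap T\neq\emptyset$. Hence $\mathrm{val}\ge m(1-kD/q)$. Since $\log m=\Theta(\log n)$ and $\gamma>1-\varepsilon$, we have $kD/q\le2^{-(\log m)^{1-\varepsilon}}$. Lemma 2 gives the required lower bound.

Now suppose that the formula is unsatisfiable, and fix $T\subseteq Z$. For $x\in X$ define the list
$$\Lambda(x)=\{y\in\Sigma\mid (x,h,h(y))\in T\text{ for all }h\in\mathcal H\}.$$
For $i\in[q]$, let $B_i$ consist of the pairs $(C,h)$ such that $C$ can be satisfied by values from the lists, and $i\notin h(\Lambda(x))$ for every variable $x$ of $C$. By the definitions, $(w,i)\in S(T)$ implies $\Gamma(w)\subseteq B_i$.

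To bound the density of $B_i$, first consider the constraints that can be satisfied from the lists and whose lists all have size at most $q^2$. Choose a value independently and uniformly from every nonempty list. Each such constraint is then satisfied with probability at least $q^{-2k}$. So these constraints form a fraction at most $q^{2k}\sigma\le1/q$ of $\mathcal C$.

Next, let $C$ have a variable $x$ with $|\Lambda(x)|>q^2$. For random $h$, the number of $y\in\Lambda(x)$ with $h(y)=i$ has mean $\mu>q$ and variance at most $\mu$. By Chebyshev's inequality it is zero with probability less than $1/q$.

Thus $B_i$ has density at most $2/q$, and (3) gives $\mathrm{val}\le q|W|^{\varepsilon/2}$. Both $q$ and $|Z|$ are bounded by polynomials in $n$ that do not depend on $A$. For large $A$, Lemma 2 yields
$$\log N(K)\le\bigl(q|W|^{\varepsilon/2}+|Z|\bigr)\log(m+1)\le m^\varepsilon.\qquad\square$$

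**Corollary.** *Let $\varepsilon>0$. Unless* P = NP, *the number of concepts cannot be estimated in polynomial time with ratio $2^{(1/2-\varepsilon)m}$, even for contexts with at most $m^{1+\varepsilon}$ objects.*

**Proof.** Use the preceding construction with exponent $1/2$, and let $m_0$ be its number of attributes. It has $\mathrm{val}\ge(1-o(1))m_0$ in the satisfiable case and $\mathrm{val}+|Z|\le\sqrt{m_0}$ otherwise.

Replace each attribute of the marking system by $m_0^j$ copies with the same options and forbidden marks. The value and the numbers of attributes and objects are multiplied by $m_0^j$, while $Z$ is unchanged. For a large constant $j$ we obtain $|G|\le m^{1+\varepsilon}$. By Lemma 2, $\log N(K)$ is $(1-o(1))m$ in the first case and $o(m)$ in the second. □

### 4.3. Optimality of the second term

We now show that the condition $\alpha+\beta<1$ in Proposition 3 cannot be relaxed, except possibly to equality, unless NP $\subseteq$ SUBEXP.

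**Theorem 5.** *Let $\alpha,\beta\in(0,1)$ and $\alpha+\beta>1$. For every $\delta>0$, satisfiability of formulas of length $n$ reduces to GAP$(\alpha,\beta)$ in deterministic time $2^{O(n^\delta)}$.*

Here the reduction must withstand lists of size a fixed power of $m$, which are much larger than the alphabet in (F1). We therefore encode an assignment by a Merkle hash tree, as in Kilian's argument system [12], with an expander in place of the cryptographic hash function. Amplifying gaps by dispersers is a method used by Umans [18] for minimization problems. The way in which we compose two samplers comes from Wigderson and Zuckerman [19]. Three more published results are needed.

**(F3)** *The PCP theorem* [2]. There is a constant $\gamma\in(0,1)$ such that satisfiability reduces in polynomial time to distinguishing satisfiable 3-CNFs from those in which every assignment violates at least a fraction $\gamma$ of the clauses.

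**(F4)** *Lossless expanders* [11]. Fix $\eta>0$. For $2\le L\le2^a$ there is a polynomial-time computable map $\Phi:\{0,1\}^a\times[D]\to[D^2L^2]$ with $D=O((a\log L)^2)$ such that
$$|\Phi(Y\times[D])|\ge(1-\eta)D|Y|\quad\text{whenever } |Y|\le L.$$

**(F5)** *Samplers* [11]. For $\varepsilon,\eta\in(0,1)$ there is a constant $c$ with the following property. Given $a\ge2$ and a set $\Omega=[k]$, one can assign to each $u\in\{0,1\}^a$ a nonempty sequence $\Gamma(u)$ of at most $a^c$ elements of $\Omega$, computable in time polynomial in $a$ and $\log k$, so that each $B\subseteq\Omega$ is misjudged by at most $c|\Omega|^{1+\varepsilon}$ strings. Here $u$ *misjudges* $B$ if the fraction of terms of $\Gamma(u)$ lying in $B$ differs from the density of $B$ by more than $\eta$.

Statement (F5) is the usual reformulation of the extractors of [11], which have seed length $O(\log a)$ for constant error and extract any fixed fraction less than one of the min-entropy. Take error $\eta/2$, output length $b=\lceil\log(2|\Omega|/\eta)\rceil$, and min-entropy $e=\lceil(1+\varepsilon)b\rceil$. Let $\Gamma(u)$ list the outputs for all seeds, reduced modulo $|\Omega|$. This reduction adds at most $\eta/2$ to the error. Hence fewer than $2^e$ strings err by more than $\eta$ in each direction. If $e>a$, the bound is trivial.

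We now fix the parameters. Let $\psi$ be a 3-CNF obtained from (F3), and let $n$ be a power of two bounding its numbers of variables and clauses. This $n$ is polynomial in the length of the original formula. Since $\delta$ is arbitrary, it suffices to achieve time $2^{O(n^\delta)}$ for this $n$ and for $\delta<1$. Choose constants
$$d\ge3\ \text{ (an integer) with } 1/d<\delta,\qquad \eta=\frac{\gamma}{20d},\qquad 1-\alpha<\theta<\beta,$$
and $\varepsilon\in(0,1/4]$ with $\theta(1+\varepsilon)<\beta$. Let $c$ be the constant of (F5). Choose an integer $A$ such that
$$A\alpha\ge2,\qquad A(\alpha+\theta-1)\ge c+6,\qquad A(\beta-\theta(1+\varepsilon))\ge4.\tag{4}$$

Put $m=n^A$, $M=\{0,1\}^{\log m}$, $h=\lceil n^{1/d}\rceil$, and $\ell=3\log m$. A *word* is a string of $\ell$ bits, and a *block* is an $h$-tuple of words. Apply (F4) with $a=h\ell$ and $L=m$. For large $n$ we have $D\le n^{3/d}\le n$, and hence $D^2m^2\le 2^\ell$. So we may regard $\Phi$ as mapping a block and a *seed* $j\in[D]$ to a word.

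Apply (F5) to the set $\Omega$ of all pairs (clause, seed). It gives each $v\in M$ a sample $(C_1,j_1),\dots,(C_t,j_t)$ with $t\le(\log m)^c$. Since $|\Omega|\le n^2$, each subset of $\Omega$ is misjudged by at most $n^3$ attributes.

Place the variables of $\psi$ at the leaves of a complete $h$-ary tree of depth $d$, filling unused leaves with dummy variables. The leaves have level $0$ and the root has level $d$. For $v\in M$, let $J_v$ be the set of seeds in its sample. Let $P_v$ be the set of inner nodes that are ancestors of variables of its sampled clauses.

**Definition 4.** A *record* is a triple $(p,s,y)$, where $p$ is a node of level $i\ge1$, $s\in[D]^{i-1}$, and $y$ is a block whose words are indexed by the children of $p$. For $i=1$, the first bits of these words assign truth values to the children.

An *opening* of $v\in M$ consists of one record $(p,s,y(p,s))$ for every $p\in P_v$ and every $s\in J_v^{\,i-1}$, where $i$ is the level of $p$, subject to two conditions:

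1. If $p_1\in P_v$ is a child of $p$, then the word of $y(p,(s,j))$ indexed by $p_1$ equals $\Phi(y(p_1,s),j)$, for all $s$ of the appropriate length over $J_v$ and all $j\in J_v$.
2. The truth values given by the records of level 1 satisfy all clauses in the sample of $v$.

A set $R$ of records *opens* $v$ if it contains an opening of $v$.

**Lemma 6.** *If $\psi$ is satisfiable, then some set of at most $n^5$ records opens every attribute. If $\psi$ is unsatisfiable, then every set $R$ of at most $m$ records opens at most $n^3|R|$ attributes.*

**Proof.** Given a satisfying assignment, write it into the blocks of level 1. Then use the equation in condition 1 to define blocks for all higher nodes and all sequences of seeds. This gives at most $h^dD^{d-1}\le n^5$ records, and they open every attribute.

Now let $\psi$ be unsatisfiable and $|R|\le m$. The proof has three steps.

*Decoding maps.* Fix $p$ and $s$, and let $Y=\{y\mid(p,s,y)\in R\}$. We construct a map $\Delta_{p,s}$ from words to blocks such that
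$$\text{for each } y\in Y,\quad \Delta_{p,s}(\Phi(y,j))\neq y\ \text{ for at most } 2\eta D\text{ seeds } j.\tag{5}$$
We use the unique-neighbor argument known from expander codes [17]. Suppose $Y\neq\emptyset$. On the $D|Y|$ pairs in $Y\times[D]$, the map $\Phi$ takes at least $(1-\eta)D|Y|$ values. So at least $(1-2\eta)D|Y|$ values are taken exactly once, and some $y\in Y$ accounts for at least $(1-2\eta)D$ of them. Let $\Delta_{p,s}$ send these values to $y$, delete $y$ from $Y$, and repeat.

No conflict arises, because a value sent to $y$ is not a value of any block deleted later. Define $\Delta_{p,s}$ arbitrarily on the remaining words. This proves (5).

*Exceptional attributes.* For a sequence $s=(s_1,\dots,s_{d-1})$, write $s_{<i}=(s_1,\dots,s_{i-1})$. A record $r=(\mathrm{root},s,y)\in R$ determines an assignment $\pi_r$ as follows. Give the root the block $y$. Proceeding downwards, give a node $p$ of level $i\ge1$ the block obtained by applying $\Delta_{p,s_{<i}}$ to the word indexed by $p$ in its parent's block. Read $\pi_r$ from level 1. This assignment depends only on $r$ and the decoding maps.

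With each $r\in R$ we associate a set $B(r)\subseteq\Omega$.

- For a record at the root, $B(r)$ consists of the pairs $(C,j)$ such that $\pi_r$ violates $C$. Its density is at least $\gamma$.
- For any other record $r=(p,s,y)$, it consists of the pairs $(C,j)$ with $\Delta_{p,s}(\Phi(y,j))\ne y$. By (5) its density is at most $2\eta$.

Call $v$ *exceptional* if it misjudges some $B(r)$. There are at most $n^3|R|$ exceptional attributes.

*Only exceptional attributes are opened.* Suppose that $v$ is not exceptional and that $R$ contains an opening $y(\cdot,\cdot)$ of $v$. Choose $s_1,\dots,s_{d-1}$ independently, each as a uniformly random term of the sequence $j_1,\dots,j_t$. Say that a node $p\in P_v$ of level $i<d$ *fails* if
$$\Delta_{p,s_{<i}}\bigl(\Phi(y(p,s_{<i}),s_i)\bigr)\ne y(p,s_{<i}).$$
Once $s_{<i}$ is fixed, the record $r=(p,s_{<i},y(p,s_{<i}))\in R$ is fixed too. At most a fraction $3\eta$ of the sample of $v$ lies in $B(r)$. Hence $p$ fails with probability at most $3\eta$.

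The variables of a clause have fewer than $3d$ inner ancestors below the root. By averaging, we can fix $s$ so that at most a fraction $9d\eta$ of $C_1,\dots,C_t$ have a variable with a failing ancestor.

Let $r=(\mathrm{root},s,y(\mathrm{root},s))$. Along a path in $P_v$ from the root with no failing node, the decoding of $r$ gives each node $p$ of level $i$ the block $y(p,s_{<i})$. This follows by downward induction from condition 1. By condition 2, $\pi_r$ therefore violates at most a fraction $9d\eta=9\gamma/20$ of the sampled clauses. But $v$ does not misjudge $B(r)$, so this fraction is at least $\gamma-\eta>9\gamma/20$. This is a contradiction. □

**Proof of Theorem 5.** Let $z=\lceil m^\theta\rceil$ and $Z=[z]$. Encode records injectively by strings of $n$ bits. By (F5), assign to each record $r$ a sequence $\Gamma_1(r)$ of at most $n^c$ marks. Also by (F5), assign to each $u\in M$ a sequence $\Gamma_2(u)$ of at most $t_2=(\log m)^c$ marks.

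Call a mark *heavy* if it occurs in $\Gamma_2(u)$ for more than $4t_2m/z$ attributes $u$, and *light* otherwise. At most $z/4$ marks are heavy.

Define a marking system as follows. The set $Q(u)$ consists of the light marks in $\Gamma_2(u)$. Each opening of $v$ gives $v$ one option, consisting of all marks that occur in $\Gamma_1(r)$ for some record $r$ of the opening.

An opening of a given attribute is described by at most $3d\,t^d h\ell\le n^\delta$ bits. So the associated context $K$ can be constructed in time $2^{O(n^\delta)}$. By (4) it has at most $m2^{n^\delta}\le2^{m^\alpha}$ objects.

Suppose that $\psi$ is satisfiable. Let $T$ consist of the marks of the records supplied by Lemma 6. Then $|T|\le n^{c+5}$, and every attribute has an option contained in $T$. Only light marks are forbidden. Hence the number of attributes $u$ with $Q(u)\cap T\ne\emptyset$ is at most
$$n^{c+5}\cdot4t_2m/z\le n^{c+6}m^{1-\theta}\le m^\alpha,$$
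by (4). Lemma 2 gives $N(K)\ge2^{m-m^\alpha}$.

Suppose that $\psi$ is unsatisfiable, and let $T\subseteq Z$.

If $|T|\ge z/2$, the light marks of $T$ form a set of density at least $1/4>\eta$. For $u\in S(T)$ the sequence $\Gamma_2(u)$ avoids this set, so $u$ misjudges it. Thus $|S(T)|\le cz^{1+\varepsilon}$.

If $|T|<z/2$, let $R$ be the set of records $r$ such that all terms of $\Gamma_1(r)$ lie in $T$. These records misjudge $T$, so $|R|\le cz^{1+\varepsilon}\le m$. The set $R$ opens every attribute of $S(T)$. By Lemma 6, $|S(T)|\le cn^3z^{1+\varepsilon}$.

Lemma 2 and (4) now give
$$\log N(K)\le(cn^3z^{1+\varepsilon}+z)\log(m+1)\le n^4m^{\theta(1+\varepsilon)}\le m^\beta.\qquad\square$$

**Corollary.** *Assume* NP $\not\subseteq$ SUBEXP. *Then GAP$(\alpha,\beta)$ has no polynomial-time algorithm when $\alpha+\beta>1$. Moreover, for no $\varepsilon\in(0,1/2)$ can the number of concepts be estimated in polynomial time with ratio $2^{m/2-m^{1/2+\varepsilon}}$.*

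**Proof.** By Theorem 5, a polynomial-time algorithm for GAP$(\alpha,\beta)$ would decide satisfiability in time $2^{O(n^\delta)}$ for every $\delta>0$. An estimate with the stated ratio solves GAP$(\alpha,\beta)$ for $\alpha=\beta=(1+\varepsilon)/2$. □

## 5. Complexity results about hypotheses

Negative examples can exclude inconsistent views directly. For this reason the saving of order $\sqrt m$ in Proposition 3 has no counterpart for hypotheses unless P = NP.

**Theorem 7.** *For every $\varepsilon\in(0,1)$ it is NP-hard to distinguish learning contexts with at least $2^{m-m^\varepsilon}$ hypotheses from those with at most $2^{m^\varepsilon}$ hypotheses.*

**Proof.** Take $X$, $\Sigma$, $W$, and the views from the proof of Theorem 4, and put $M=W\cup(X\times\Sigma)$. Choose the constant $A$ there so large that $|X||\Sigma|+|W|^{\varepsilon/2}\le m^\varepsilon$.

For each $w\in W$ and each view $f$ of $w$, take a positive example with defect $\{w\}\cup\{(x,f(x))\mid x\in\operatorname{dom}f\}$. For each $x\in X$ and distinct $y_1,y_2\in\Sigma$, take a negative example with defect $\{(x,y_1),(x,y_2)\}$.

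If $\pi$ satisfies $\mathcal C$, use for each $w$ the view obtained by restricting $\pi$. The corresponding defects have $2^{|W|}\ge2^{m-m^\varepsilon}$ different unions, all of them admissible.

Suppose that the formula is unsatisfiable, and let $U$ be an admissible union. Then $U\cap(X\times\Sigma)$ is the graph of a partial assignment. Extend it by a fixed default value to a full assignment. This assignment satisfies at most a fraction $\sigma\le 2/q$ of $\mathcal C$, and it satisfies every constraint occurring in $\Gamma(w)$ for $w\in U\cap W$.

By (3), $U\cap W$ lies in a set of size less than $|W|^{\varepsilon/2}$ determined by the partial assignment. So there are at most $2^{|X||\Sigma|+|W|^{\varepsilon/2}}\le 2^{m^\varepsilon}$ admissible unions. □

For minimal hypotheses no PCP is needed. It is enough to pad the reduction of Babin and Kuznetsov [3].

**Theorem 8.** *There is a constant $c$ such that it is NP-hard to distinguish learning contexts with at least $2^{m-cm\log\log m/\log m}$ minimal hypotheses from those with at most $m$ minimal hypotheses.*

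**Proof.** Consider a CNF with $n$ variables and a nonempty set $\mathcal C$ of clauses. Put $t=2n+|\mathcal C|$ and $r=\lceil\log t\rceil$. The attributes are the literals, the clauses, and $t$ disjoint groups of $2r$ new elements. Thus $m=t(2r+1)$.

The positive defects are:

- for each literal, the set consisting of that literal and the clauses containing it;
- the sets $M\setminus\{C\}$ for $C\in\mathcal C$;
- the singletons of the new elements.

The negative defects are the sets $\mathcal C\cup\{x,\neg x\}$ for all variables $x$, and the sets $\mathcal C\cup E$, where $E$ consists of $r+1$ elements of one group. The construction has polynomial size.

Each set $M\setminus\{C\}$ is a maximal admissible union, and every other maximal admissible union contains $\mathcal C$. An admissible union containing $\mathcal C$ cannot use a defect $M\setminus\{C\}$, since it would then equal $M$. Its literals therefore cover all clauses and include no opposite pair. So an unsatisfiable CNF gives exactly $|\mathcal C|\le m$ minimal hypotheses.

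If the CNF is satisfiable, take $\mathcal C$, the true literals of a satisfying assignment, and any $r$ elements from each group. This set is an admissible union, and adding any attribute creates a negative defect inside it. Hence the number of minimal hypotheses is at least
$$\binom{2r}{r}^t\ge\Bigl(\frac{4^r}{2r+1}\Bigr)^t=2^{m-t(1+\log(2r+1))}.$$
Since $r=\Theta(\log m)$, this is the required bound. □

## 6. Conclusion

We determined the leading term in the exponent of the best polynomial-time ratio for the three counting problems of [14], assuming P $\ne$ NP. For concepts we also determined the second term, up to a factor $m^{o(1)}$, assuming NP $\not\subseteq$ SUBEXP. Table 1 lists the binary logarithms of the ratios. In it, $\varepsilon$ is any small positive constant and $c$ is a sufficiently large constant.

**Table 1**

| Number of | Attainable | Not attainable | Assumption |
|---|---|---|---|
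| Concepts | $m/2-\sqrt m/9$ | $m/2-m\,2^{-(\log m)^{1-\varepsilon}}$ (Theorem 4) | P $\ne$ NP |
| Concepts | $m/2-\sqrt m/9$ | $m/2-m^{1/2+\varepsilon}$ (Theorem 5) | NP $\not\subseteq$ SUBEXP |
| Hypotheses | $m/2$ | $m/2-m^{\varepsilon}$ (Theorem 7) | P $\ne$ NP |
| Minimal hypotheses | $m/2$ | $m/2-cm\log\log m/\log m$ (Theorem 8) | P $\ne$ NP |

We leave open whether the reduction of Theorem 5 can be made polynomial, and what happens on the line $\alpha+\beta=1$.
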